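# Short proofs for cutting planes from extended LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a polyhedral mixed-integer set with $n\ge 1$ binary and $k$ continuous variables, whose LP relaxation includes the 0-1 bounds. Bodur, Dash and Günlük showed that the relaxation has an extended formulation with $2n+k-1$ variables whose elementary (0-1) split closure is integral. We give a one-paragraph proof for their formulation that uses only convex combinations. We also give a different construction with the same number of variables, for which integrality follows by adding up $n$ inequalities. This construction requires an inequality description of the integer hull. Finally, we use a single linear map to reprove their theorem on the strongest polyhedral extended formulation with respect to lattice-free cuts.

## 1 Introduction

An *extended LP formulation* of a mixed-integer set is a polyhedron that projects onto the LP relaxation of the set. It gives the same bound as the relaxation, but cutting planes can be more effective in the larger space. This effect was observed by Modaresi, Kılınç and Vielma [11] for conic problems and by Bodur, Dash, Günlük and Luedtke [5] for stochastic programs. It also underlies the lift-and-project operator of [4].

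Bodur, Dash and Günlük [3] determined how far the effect can go. A set with $n$ binary variables may need $n$ rounds of split cuts in the original space [7]. Their main result [3, Theorem 3.4] is that, with $n-1$ additional continuous variables, one round of 0-1 split cuts gives the integer hull.

Their proof has four steps. They show that the new variables vanish on the closure, and they analyze the extreme points of the resulting face. They then transfer the last split to this face using an identity of Cook, Kannan and Schrijver [6]. Lastly, they show that two faces of that face are integral. We are not aware of another proof in the literature.

In this paper we observe that the last split already supplies the required convex combination of mixed-integer points. The formulation and the first step are those of [3], and the other three steps are replaced by this observation. We then give an independent proof of the existence of such a formulation, in which an exact penalty inequality is broken into $n$ pieces, one for each split.

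The second main result of [3], Theorem 5.1 there, identifies a strongest polyhedral extended formulation for general mixed-integer sets. Its proof relies on a characterization of minimal formulations and on a dimension reduction theorem [3, Lemma 4.2 and Theorem 4.3]. We give a direct proof that needs neither. None of our proofs uses a result of [3], and none requires the polyhedra to be pointed or rational.

## 2 Preliminaries

Let $d=n+k$ with $n\ge1$. For a set $Q\subseteq\mathbb R^{d}\times\mathbb R^q$, where $q\ge 0$, let $Q^{IP}$ be the set of its points whose first $n$ coordinates are integers. We call $Q$ an extended LP formulation of a polyhedron $P\subseteq\mathbb R^d$ if $Q$ is a polyhedron and $\operatorname{proj}_x(Q)=P$, where $\operatorname{proj}_x$ keeps the first $d$ coordinates. In this case $\operatorname{proj}_x(Q^{IP})=P^{IP}$. We assume $P\neq\emptyset$, as otherwise there is nothing to prove.

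### 2.1 Polyhedra and their projections

The only outside result we use is the Minkowski–Weyl theorem [13, Sections 7.2 and 8.2]. It states that the nonempty polyhedra are exactly the sets

$$P=\operatorname{conv}(V)+\operatorname{cone}(R) \tag{1}$$

with $V,R$ finite and $V\ne\emptyset$, and that in any such description $\operatorname{cone}(R)$ is the recession cone $\operatorname{rec}(P)$. We fix one description (1) of $P$. In [3], $V$ and $R$ consist of the extreme points and extreme rays.

Projecting a description of the form (1) of an extended LP formulation $Q$ gives one of $P$. Therefore

$$\operatorname{rec}(P)=\operatorname{proj}_x(\operatorname{rec}(Q)). \tag{2}$$

### 2.2 Closures

For a collection $\mathcal L$ of subsets of $\mathbb R^d$ and a set $Q\subseteq\mathbb R^d\times\mathbb R^q$, let

$$\mathcal L(Q)=\bigcap_{L\in\mathcal L}\operatorname{conv}\{(x,y)\in Q : x\notin L\}.$$

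This is a *lattice-free closure* when no member of $\mathcal L$ meets $\mathbb Z^n\times\mathbb R^k$. The *0-1 split closure* $\mathcal S^{0,1}(Q)$ is obtained from the sets $S_i=\{x: 0<x_i<1\}$ for $i=1,\dots,n$.

We always have $\operatorname{conv}(Q^{IP})\subseteq\mathcal S^{0,1}(Q)$, and the closure is *integral* if equality holds. If an extended LP formulation of $P$ has an integral 0-1 split closure, then this closure projects onto $\operatorname{conv}(P^{IP})$. It also coincides with the closure for all split sets, which lies between the two sides of the inclusion.

## 3 Integral closures for 0-1 mixed-integer sets

In this section $P\subseteq[0,1]^n\times\mathbb R^k$, so the first $n$ coordinates of every $r\in R$ are zero. For $i=1,\dots,n-1$, let $\varphi_i(x)=0$ if $x_i\in\{0,1\}$ and $\varphi_i(x)=1$ otherwise, and write $\varphi=(\varphi_1,\dots,\varphi_{n-1})$. The formulation of [3] is

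$$Q=\operatorname{conv}\{(v,\varphi(v)) : v\in V\}+\operatorname{cone}\{(r,\mathbf 0): r\in R\}\ \subseteq\ \mathbb R^{2n+k-1}.$$

It is a polyhedron, and it projects onto $P$ by (1). Let $G=V+\operatorname{cone}(R)$. As $\varphi$ does not change along $\operatorname{cone}(R)$, we have

$$Q=\operatorname{conv}\{(g,\varphi(g)) : g\in G\}. \tag{3}$$

**Theorem 3.1** (Bodur, Dash and Günlük [3, Theorem 3.4]). *Let $P\subseteq[0,1]^n\times\mathbb R^k$ be a polyhedron and let $Q$ be as above. Then $\mathcal S^{0,1}(Q)=\operatorname{conv}(Q^{IP})$. In particular, $\operatorname{proj}_x(\mathcal S^{0,1}(Q))=\operatorname{conv}(P^{IP})$.*

*Proof.* Let $(x,y)\in\mathcal S^{0,1}(Q)$. For each $i\le n$, this point is a convex combination of points of $Q$ whose $i$th coordinate is 0 or 1. Expand each of those points using (3), with positive weights. Such an average of numbers in $[0,1]$ equals 0 or 1 only if all of the numbers do, so

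$$(x,y)\in\operatorname{conv}\{(g,\varphi(g)) : g\in G,\ g_i\in\{0,1\}\}. \tag{4}$$

For $i<n$, (4) gives $y_i=0$, and hence $y=\mathbf 0$. Now consider the convex combination given by (4) for $i=n$. As $\varphi\ge\mathbf 0$ and $y=\mathbf 0$, every $g$ with positive weight has $\varphi(g)=\mathbf 0$. Thus $g_1,\dots,g_{n-1}$ are binary, as is $g_n$, and therefore $(x,y)\in\operatorname{conv}(Q^{IP})$. □

The proof explains why the last binary variable needs no new variable. One split provides the convex combination, and the other $n-1$ splits only certify that its terms are integral.

Statement (4) is a standard observation. For the vertices of a polytope, it is the step used by Aprile, Conforti and Di Summa [1, Section 2.1] to prove Balas' sequential convexification theorem [2]. The same property of averages lies behind the identity of [6], as can be seen from the general treatment by Cornuéjols and Patil [8]. Here we apply it directly to one convex combination, so no intermediate face has to be described.

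Note also that the proof uses nothing about $Q$ beyond (3). It holds for any set $G\subseteq[0,1]^n\times\mathbb R^k$ and any nonnegative functions $\varphi_i$ on $G$ that vanish exactly when $x_i\in\{0,1\}$. For example, if $P\subseteq[0,1]^n\times\mathbb R^k$ is any compact convex set, then $G=P$ and $\varphi_i(x)=x_i(1-x_i)$ give a compact convex set in $\mathbb R^{2n+k-1}$ that projects onto $P$ and has an integral 0-1 split closure.

### 3.1 A formulation defined by inequalities

We next give a second construction, which does not depend on Theorem 3.1. Consider the polyhedron

$$H=\operatorname{conv}(V\cap P^{IP})+\operatorname{cone}(R)=\{x : a_j^Tx\le b_j,\ j=1,\dots,h\}.$$

If $H$ is empty, we describe it by the single inequality $\mathbf 0^Tx\le-1$. In either case $a_j^Tr\le0$ for all $j$ and all $r\in R$. Let

$$f(x)=\max\{0,\ a_1^Tx-b_1,\ \dots,\ a_h^Tx-b_h\},\qquad \delta_i(x)=\min\{x_i,\,1-x_i\}.$$

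Each $v\in V$ either lies in $P^{IP}$, in which case $f(v)=0$, or has $\delta_i(v)>0$ for some $i\le n$. As $V$ is finite, there is an $M>0$ such that

$$f(v)\le M\big(\delta_1(v)+\dots+\delta_n(v)\big)\qquad\text{for all } v\in V. \tag{5}$$

Penalizing fractionality by a large multiple of a concave function is a classical idea, going back to Raghavachari [12]. We use $n-1$ new variables to break (5) into $n$ inequalities. Let $Q_M$ be the set of points $(x,y)\in P\times\mathbb R^{n-1}$ that satisfy

$$\begin{aligned} y_i&\le M\delta_i(x), \qquad i=1,\dots,n-1,\\ f(x)-y_1-\dots-y_{n-1}&\le M\delta_n(x). \end{aligned} \tag{6}$$

Each constraint bounds a maximum of affine functions by a minimum of two affine functions. Hence (6) amounts to $2(n-1)+2(h+1)=2h+2n$ linear inequalities.

**Theorem 3.2.** *Let $P\subseteq[0,1]^n\times\mathbb R^k$ be a polyhedron and let $M>0$ satisfy (5). Then $Q_M\subseteq\mathbb R^{2n+k-1}$ is an extended LP formulation of $P$, and*

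$$\mathcal S^{0,1}(Q_M)=H\times\{\mathbf 0\}=\operatorname{conv}(Q_M^{IP}).$$

*Proof.* Let $v\in V$ and $r\in\operatorname{cone}(R)$. As $f(v+r)\le f(v)$ and $\delta_i(v+r)=\delta_i(v)$, inequality (5) gives

$$\big(v+r,\ M\delta_1(v),\dots,M\delta_{n-1}(v)\big)\in Q_M .$$

Convex combinations of these points show that $\operatorname{proj}_x(Q_M)=P$. Those with $v\in P^{IP}$ show that $H\times\{\mathbf 0\}\subseteq\operatorname{conv}(Q_M^{IP})\subseteq \mathcal S^{0,1}(Q_M)$.

For the reverse inclusion, note that $\delta_i=0$ on $P\setminus S_i$ and that the left-hand sides in (6) are convex. Therefore every $(x,y)\in\mathcal S^{0,1}(Q_M)$ satisfies all $n$ inequalities (6) with right-hand side zero. Adding them gives $f(x)\le0$, that is, $x\in H$. They also give $y\le\mathbf 0$ and $\sum_i y_i\ge f(x)\ge0$, so $y=\mathbf 0$. □

In particular $H=\operatorname{conv}(P^{IP})$. Consequently, if $P$ is described by $p$ inequalities and its integer hull by $h$, then $P$ has an extended LP formulation with $2n+k-1$ variables, at most $p+2h+2n$ inequalities, and an integral 0-1 split closure.

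## 4 A strongest formulation for general mixed-integer sets

We now drop the 0-1 bounds and let $P\subseteq\mathbb R^d$ be any polyhedron of the form (1). Following [3], we treat the multipliers in (1) as variables:

$$X(P)=\Big\{(x,\lambda,\mu) :\ x=\sum_{v\in V}\lambda_v v+\sum_{r\in R}\mu_r r,\ \ \sum_{v\in V}\lambda_v=1,\ \ \lambda,\mu\ge\mathbf 0\Big\}.$$

This is an extended LP formulation of $P$, and we will map it linearly into every other one. Comparing split closures by means of affine maps is a known technique; see Dash, Günlük and Hildebrand [9, Theorem 2] and Lindner and Masing [10, Section 5.1].

**Theorem 4.1** (Bodur, Dash and Günlük [3, Theorem 5.1]). *For every extended LP formulation $Q$ of the polyhedron $P$ and every collection $\mathcal L$ of subsets of $\mathbb R^d$,*

$$\operatorname{proj}_x(\mathcal L(X(P)))\subseteq\operatorname{proj}_x(\mathcal L(Q)).$$

*Proof.* For each $v\in V$, choose $\hat v\in Q$ that projects to $v$. For each $r\in R$, use (2) to choose $\hat r\in\operatorname{rec}(Q)$ that projects to $r$. The linear map

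$$T(x,\lambda,\mu)=\sum_{v\in V}\lambda_v\hat v+\sum_{r\in R}\mu_r\hat r$$

sends each point of $X(P)$ to a point of $Q$ with the same $x$. For every $L\in\mathcal L$, it therefore sends convex combinations of points of $X(P)$ with $x\notin L$ to convex combinations of points of $Q$ with $x\notin L$. Hence $T$ maps $\mathcal L(X(P))$ into $\mathcal L(Q)$ without changing $x$. □

## 5 Concluding remarks

We have shown that both main theorems of [3] follow from the definition of the closure and the Minkowski–Weyl theorem. For $n\ge2$, the number of variables in Theorems 3.1 and 3.2 cannot be reduced in general, as the cropped cube shows [3, Lemma 3.6].

The shorter proofs do not make the formulations easier to compute. Theorems 3.1 and 4.1 start from generators of $P$, and Theorem 3.2 starts from inequalities for the integer hull. We do not address the question raised in [3] of finding useful extended LP formulations that are cheap to construct.
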